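\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\quad$\Box$\par\medbreak}
\newcommand{\tab}{\hspace{.25in}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Short Analysis of Speedup for the Traveling Repairman\\ with Unit Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the unrooted traveling repairman problem with unit time windows, a repairman chooses where and when to start in a metric graph and tries to reach as many requests as possible during their windows. Frederickson and Wittman showed that a repairman moving at speed $s$ can approximate the optimal unit-speed profit within a factor of $6\gamma/(s+1)$ for $1\le s\le 2$ and $4\gamma/s$ for $2\le s\le 4$. Here $\gamma$ is the ratio of a subroutine for trimmed windows, which is $1$ on trees and $2+\epsilon$ on metric graphs. A short proof of both bounds is given, for the same algorithm and running time. Each request becomes a random point on a line, each comparison run covers one interval of that line, and both bounds follow from a single observation about where the intervals overlap.
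\end{abstract}

\section{Introduction}

A repairman whose customers are each at home for one hour will generally have to disappoint some of them. If he also cannot afford to compute the best route, he will disappoint more. It is natural to ask how much of this second loss he can recover by driving faster.

In the traveling repairman problem with unit time windows, we are given a weighted, undirected graph and $m$ \emph{service requests}. Each request has a node and a time window $[w,w+1)$. A \emph{service run} at speed $s$ is a timed sequence of visits that can be made without exceeding speed $s$. Its \emph{profit} is the number of requests visited during their windows. The problem is \emph{unrooted}: a run may begin and end anywhere and at any time.

Frederickson and Wittman \cite{FW} approached this problem by \emph{trimming}. They cut time into periods half as long as a window and shrink each window to a period inside it. The trimmed instance can be solved within a factor $\gamma$, where $\gamma=1$ on a tree and $\gamma=2+\epsilon$ on a metric graph. They showed that a third of the optimal profit survives trimming, and that a speedup of $4$ cancels the loss. In \cite{FWspeed} they treated the speeds in between. Their algorithm SPEEDUP tries several offsets for the periods and returns a run at speed $s$ whose profit, as a fraction of the optimal profit at unit speed, is at least
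\[
\frac{s+1}{6\gamma}\quad\text{for } 1\le s\le 2,
\qquad\qquad
\frac{s}{4\gamma}\quad\text{for } 2\le s\le 4 .
\]

Their proof averages over an \emph{ensemble} of runs that move back and forth along an optimal run. For $s=q/r$, it cuts each window into $2r+1$ pieces and computes the coverage of each piece as a piecewise linear function of its index. The range $1\le s\le2$ takes four runs and their shifted copies, a procedure for generating symbolic tables, and a check of six cases. Irrational speeds are reached by a limit. The sequel \cite{FWconstrained}, on windows of unequal length, builds on the same tables, and we know of no other proof of these bounds.

This paper proves the same bounds without computing any coverage function. Two changes make this possible. The first is to measure the position of a request relative to one full cycle of the runs, and, for $s\le 2$, to use new runs whose cycle is a single period. Every run then covers one interval of positions. The second is to arrange these intervals so that they cover all positions evenly, apart from some overlaps. Under a random offset, the position of a request ranges over an interval which either contains a whole overlap or meets at most one of the stretches outside the overlaps. Both alternatives give the required bound, in both ranges of speed and for rational and irrational $s$ alike.

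The algorithm, its canonical offsets, the idea of averaging over offsets and runs, and the two runs used for $s\ge2$ all come from \cite{FWspeed}. Our runs for $s\le2$ are different, but they carry the same weights $2,2,1,1$, and at $s=1$ they reduce to the best-of-three argument of \cite{FW}. Averaging over shifts of a grid is a standard device; see Hochbaum and Maass \cite{HM}. Bicriteria results of another kind, in which the windows are relaxed, are given by Bansal et al.\ \cite{BBCM} and Gao et al.\ \cite{GJMZ}.

In Sect.~\ref{sec:repair} we state the subroutine that defines $\gamma$, which is the only result we quote. In Sect.~\ref{sec:ensemble} we introduce positions and prove the lemma on overlaps. In Sect.~\ref{sec:offsets} we describe the algorithm. Sects.~\ref{sec:high} and~\ref{sec:low} give the ensembles for $2\le s\le4$ and $1\le s\le2$.

\section{Algorithms for Repairman on Trimmed Windows}
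\label{sec:repair}

From now on we double all times and distances, so that every window has the form $[w,w+2)$. An \emph{offset} $\theta$ determines the \emph{periods} $[\theta+j,\theta+j+1)$, for integers $j$. We trim each window to the period containing its midpoint $w+1$. This period lies inside the window. A run \emph{covers} a request if it visits the request during this period. Let $\OPT_s(\theta)$ be the largest number of requests that a run at speed $s$ can cover. It depends only on $\theta$ modulo $1$.

\begin{proposition}[{\cite[Sects.~3 and 4]{FW}}]
\label{prop:repair}
Given a speed $s$ and an instance of size $n$ trimmed with offset $\theta$, an algorithm REPAIR finds in time $\Gamma(n)$ a run at speed $s$ that covers at least $\OPT_s(\theta)/\gamma$ requests. On a tree, $\gamma=1$ and $\Gamma(n)=O(n^4)$. On a metric graph, $\gamma=2+\epsilon$ and $\Gamma(n)=n^{O(1/\epsilon^2)}$, for any fixed $\epsilon>0$.
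\end{proposition}

The metric case relies on work of Chekuri, Korula, and P\'al \cite{CKP}. The same subroutine is quoted in \cite{FWspeed}. It concerns the trimmed instance only, so the task there and here is to compare $\OPT_s(\theta)$ with the untrimmed optimum.

\section{The Ensemble Approach with a Random Offset}
\label{sec:ensemble}

Fix $k\in\{1,2\}$ with $k\le s\le 2k$. A \emph{random offset} $\theta$ is either \emph{continuous}, meaning uniform on $[0,k)$, or, if $s=q/r$ is rational, \emph{discrete}, meaning uniform on the multiples of $1/r$ in $[0,k)$. The analysis applies to both. Group the periods into \emph{blocks} $[\theta+jk,\theta+(j+1)k)$.

Let $R^*$ be an optimal run at unit speed on the untrimmed windows, and let $R^*(t)$ be its location at time $t$. It stands still before its first visit and after its last. Since windows are open on the right, a small enough delay of $R^*$ loses no request. In the discrete case we may therefore assume that none of its service times is a multiple of $1/r$.

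During the block that begins at time $b$, we call the location $R^*(b-1+z)$ \emph{position} $z$. Positions $z$ and $z'$ are at distance at most $|z-z'|$, and position $z+k$ of one block is position $z$ of the next. Hence any walk of length $ks$ on the real line that ends $k$ units to the right of its start defines a run at speed $s$: follow the walk at speed $s$ once in every block. (A turn in the middle of an edge can be replaced by waiting.) An \emph{ensemble} is a list of such runs, with repetition allowed.

Now fix a request that $R^*$ services, with window $[w,w+2)$ and service time $t$. Let $b$ be the start of the block containing the midpoint $w+1$. In this block the request is at position
\begin{equation}
\label{eq:y}
y\;=\;t+1-b\;=\;u+X,\qquad\text{where } u=t-w\in[0,2)\ \text{ and }\ X=w+1-b\in[0,k).
\end{equation}
Here $u$ is fixed, while $X=(w+1-\theta)\bmod k$. For a continuous offset, $y$ is thus uniform on
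\[
J=[u,u+k)\subseteq[0,k+2).
\]
For a discrete offset, it is uniform on the $kr$ points of $t+\frac1r\mathbb{Z}$ that lie in $J$. All intervals below are closed on the left and open on the right.

\begin{lemma}[Overlap]
\label{lem:overlap}
Let $[0,k+2)$ be cut into consecutive, possibly empty intervals, called light and heavy in alternation. Suppose that each light interval has length $2k-s$ and each heavy interval has length at least $s-k$. Then $y$ lies in a heavy interval with probability at least $s/k-1$.
\end{lemma}

\begin{proof}
An interval of length $\lambda\in\{s-k,\,2k-s\}$ contains $y$ with probability at most $\lambda/k$, with equality if the interval lies in $J$. In the discrete case this holds because $\lambda r$ is an integer, so that the interval has exactly $\lambda r$ points of $t+\frac1r\mathbb{Z}$.

If $J$ meets two light intervals, it contains a whole heavy interval, which has probability at least $(s-k)/k$. Otherwise $y$ is light with probability at most $(2k-s)/k=1-(s-k)/k$.
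\end{proof}

\section{Offsets and Their Use in the Algorithm}
\label{sec:offsets}

Write $s=q/r$ in lowest terms, and put $r=\infty$ if $s$ is irrational. In our units, the algorithm described in \cite[Sect.~4]{FWspeed} is the following.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{SPEEDUP}\\
\midrule
\tab If $r<m$, take the offsets $0,\,1/r,\,\ldots,\,(r-1)/r$.\\
\tab Otherwise, mark the midpoints of the windows on the circle $\mathbb{R}/\mathbb{Z}$,\\
\tab\tab and take one offset from each open arc between consecutive marks.\\
\tab For each offset, trim the windows and call REPAIR with speed $s$.\\
\tab Return the most profitable run found.\\
\bottomrule
\end{tabular}
\end{center}

There are at most $\min\{r,m\}$ calls to REPAIR, so the running time is $O(\min\{r,m\}\Gamma(n))$.

\begin{lemma}
\label{lem:average}
Suppose that, under a random offset of either kind, every request serviced by $R^*$ is covered in expectation by at least $\mu$ of the $N$ runs in an ensemble. Then SPEEDUP earns at least $\mu/(N\gamma)$ times the profit of $R^*$.
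\end{lemma}

\begin{proof}
No run of the ensemble covers more than $\OPT_s(\theta)$ requests. Summing over requests gives $N\cdot\mathbb{E}[\OPT_s(\theta)]\ge\mu\cdot\mathit{profit}(R^*)$. By Proposition~\ref{prop:repair}, it suffices that SPEEDUP tries an offset at which $\OPT_s$ is at least its mean.

If $r<m$, it tries every value of the discrete offset modulo $1$. Otherwise use the continuous offset, which lies in one of the open arcs with probability $1$. As $\theta$ moves within an arc, no period boundary crosses a midpoint, so all the trimmed windows slide by the same amount. An unrooted run can slide with them. Thus $\OPT_s$ is constant on each arc, and SPEEDUP tries every arc.
\end{proof}

\section{Analysis of Speedup Between 2 and 4}
\label{sec:high}

Take $k=2$. We use the runs $A$ and $A^R$ of \cite{FWspeed}, whose walks are as follows. Each travels a distance of $s$ in each period and advances by $2$ over the block.
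\begin{center}
\begin{tabular}{lll}
\toprule
 & First period & Second period\\
\midrule
Run $A$ & $0\to s$ & $s\to 1\to 2$\\
Run $A^R$ & $2\to 3\to 4-s$ & $4-s\to 4$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}
\label{thm:high}
For every real $s$ with $2\le s\le4$, SPEEDUP finds in $O(\min\{r,m\}\Gamma(n))$ time a run at speed $s$ that is a $4\gamma/s$-approximation to the unit-speed optimum of the unrooted repairman problem with unit time windows.
\end{theorem}

\begin{proof}
By (\ref{eq:y}), a request trimmed into the first period of its block has $X<1$, and so $0\le y<3$. A request trimmed into the second has $X\ge1$, and so $1\le y<4$. In both cases the walks show that $A$ covers the request if $y<s$, and that $A^R$ covers it if $y>4-s$. The event $y=4-s$ has probability $0$; in the discrete case this is because $t$ is not a multiple of $1/r$.

So one run covers the request on the light intervals $[0,4-s)$ and $[s,4)$, each of length $4-s$. Both runs cover it on the heavy interval $[4-s,s)$, of length $2(s-2)$. By the Overlap Lemma, the expected number of covering runs is at least $1+(s/2-1)=s/2$. Apply Lemma~\ref{lem:average} with $N=2$.
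\end{proof}

\section{Analysis of Speedup Between 1 and 2}
\label{sec:low}

Take $k=1$, so that a block is one period, and let $\ell=(s+1)/2$. For any real $c$, the walk
\[
c\;\to\;c+\ell\;\to\;c+1
\]
has length $\ell+(\ell-1)=s$ and advances by $1$. On its way forward it covers every request with $y\in[c,c+\ell)$. Thus \emph{any} interval of length $\ell$ is covered by a run, and we need only choose the intervals.

\begin{theorem}
\label{thm:low}
For every real $s$ with $1\le s\le2$, SPEEDUP finds in $O(\min\{r,m\}\Gamma(n))$ time a run at speed $s$ that is a $6\gamma/(s+1)$-approximation to the unit-speed optimum of the unrooted repairman problem with unit time windows.
\end{theorem}

\begin{proof}
Since $1\le\ell\le3/2$, we have
\begin{equation}
\label{eq:cuts}
0\;\le\;3-2\ell\;\le\;\ell\;\le\;3-\ell\;\le\;2\ell\;\le\;3 .
\end{equation}
Cover $[0,3)$ with three intervals of length $\ell$, packing two against the left end and one against the right. They overlap in $[3-\ell,2\ell)$. Cover it again, packing one against the left end and two against the right. These overlap in $[3-2\ell,\ell)$. The ensemble consists of the six corresponding runs; see Figure~\ref{fig:covers}.

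Call the two overlaps heavy, and call the other three intervals marked off by (\ref{eq:cuts}) light. The heavy ones have length $3\ell-3=\frac32(s-1)$ and are covered by three runs. The light ones have length $3-2\ell=2-s$ and are covered by two. By the Overlap Lemma, the expected number of covering runs is at least $2+(s-1)=s+1$. Apply Lemma~\ref{lem:average} with $N=6$.
\end{proof}

\begin{figure}[!hbt]
\centering
\setlength{\unitlength}{1pt}
\begin{picture}(390,100)(-80,-20)
\put(-80,62){\footnotesize First cover}
\put(-80,30){\footnotesize Second cover}
\linethickness{2pt}
\put(1,68){\line(1,0){118}}
\put(121,68){\line(1,0){118}}
\put(181,60){\line(1,0){118}}
\put(1,28){\line(1,0){118}}
\put(61,36){\line(1,0){118}}
\put(181,36){\line(1,0){118}}
\linethickness{.4pt}
\put(0,0){\line(1,0){300}}
\multiput(0,-3)(60,0){6}{\line(0,1){6}}
\multiput(30,8)(120,0){3}{\makebox(0,0){\scriptsize light}}
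\multiput(90,8)(120,0){2}{\makebox(0,0){\scriptsize heavy}}
\put(0,-12){\makebox(0,0){\footnotesize $0$}}
\put(60,-12){\makebox(0,0){\footnotesize $3-2\ell$}}
\put(120,-12){\makebox(0,0){\footnotesize $\ell$}}
\put(180,-12){\makebox(0,0){\footnotesize $3-\ell$}}
\put(240,-12){\makebox(0,0){\footnotesize $2\ell$}}
\put(300,-12){\makebox(0,0){\footnotesize $3$}}
\end{picture}
\caption{The positions covered by the six runs when $s=7/5$ and $\ell=6/5$.}
\label{fig:covers}
\end{figure}

\section{Conclusion}

The two bounds of Frederickson and Wittman have a common explanation. At speed $k$, the intervals of the runs tile the range of positions, and every request is covered by a third of the runs when $k=1$ and by half of them when $k=2$. Further speed makes the intervals overlap, and a random offset puts each request in an overlap with probability at least $s/k-1$. We have considered only unit windows. It would be interesting to see whether the same view can replace the tables used in \cite{FWconstrained} for windows of unequal length.

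\end{document}
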